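# A Counting Proof of the Convex Hull Theorem for Staffing Adjustments with Consecutive-Hour Shifts

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convex hull theorem of Kim and Mehrotra (2015) for the second stage of their staffing and scheduling model. The theorem assumes that the scheduled staffing levels are integers and that each adjustment shift is a block of consecutive hours. It states that one mixed-integer rounding inequality per hour, added to the original constraints, describes the convex hull for any real demand vector. Our proof rests on a count. A fractional shift starts once and ends once, but it cannot be the only fractional shift to change between two hours with integer staffing. The proof uses no determinants, total unimodularity, extreme points, or network flows. The only outside fact it needs is that a homogeneous linear system with fewer equations than unknowns has a nonzero solution.

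## 1. Introduction

A hospital publishes its nurse schedules weeks before it knows how many patients it will have, and later corrects them by adding or canceling whole shifts. Kim and Mehrotra (2015) model this process as a two-stage stochastic integer program. Their main result (their Theorem 1) is that mixed-integer rounding (MIR) inequalities give the convex hull of the second-stage feasible set. Each demand scenario can therefore be evaluated by a linear program, which is the basis of their solution method.

**Contributions of this paper.** We reprove this theorem under its original assumptions: integer first-stage staffing levels and adjustment shifts made of consecutive hours. The proof has three short steps.

1. The constraints for each hour bound overstaffing below by a function that bends only at integers.
2. By counting starts and ends of shifts, any fractional adjustment can be perturbed without changing a shift count or an hourly staffing level that is already an integer.
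3. Following this perturbation in both directions splits a feasible point into two feasible points with fewer fractional values.

The second step takes the place of the theory of totally unimodular matrices, on which the original proof depends. The third produces the convex combination directly, so the unboundedness of the feasible set needs no separate treatment. The theorem is not new, and the techniques have classical precedents, which we credit below. The contribution is a proof that is short with nothing left to citation.

**Organization of this paper.** Section 2 discusses earlier proofs and the sources of our ideas. Section 3.1 defines the second-stage set, and Section 3.2 contains the whole proof. Section 4 comments on the assumptions.

## 2. Literature Review

### 2.1. Literature review of tight second-stage formulations

The MIR inequality and the hull of the underlying two-variable set are standard (Nemhauser and Wolsey 1988). Miller and Wolsey (2003) give tight formulations for several generalizations of that set and identify constraints that can be added without losing integrality. Kim and Mehrotra (2015) adapt their argument. They lift the relaxation to a larger space, classify its extreme points by the constraints binding in each hour, and reduce each extreme point to a block system with a totally unimodular matrix. Bansal et al. (2018) extend the results of Miller and Wolsey to broader classes of two-stage programs.

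The shortest route we know from existing results goes back to Meyer (1977), who treats separable convex integer programs with totally unimodular constraints by linear programming. One interpolates the overstaffing function at the integers and confines each shift count and staffing level to a unit interval. Three further results then finish the argument:

- Matrices with consecutive ones are totally unimodular, also after bound constraints are appended.
- Such matrices and integer right-hand sides give integral vertices (Hoffman and Kruskal 1956).
- A polytope is the convex hull of its vertices.

We keep the interpolation, which is our Proposition 1, and use none of these three results.

### 2.2. Literature review of rounding by counting

Moving fractional variables along a solution of an underdetermined system, until another one becomes an integer, is the method of Beck and Fiala (1981). Lau et al. (2011) use counting arguments of this kind to prove integrality of many linear programs, including those for bipartite matching and network matrices. Our Proposition 2 belongs to this family.

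Consecutive-ones systems can also be converted to network flows (Veinott and Wagner 1962), which can be rounded by pushing flow around fractional cycles (see, e.g., Kang and Payor 2015). Our count has the same source as those cycles, but it does not require building a network or finding and orienting a cycle. Antoniadis et al. (2011) use a related scan of interval endpoints to reduce balanced interval coloring to bipartite edge coloring. We have not seen the counting argument below applied to the MIR hull.

## 3. Second-Stage Staffing Adjustment Model

### 3.1. Model description and formulation

We fix one demand scenario and one first-stage decision. Table 1 lists the notation, which follows Kim and Mehrotra (2015).

**Table 1** Notation for the second-stage set

| Parameters | |
|---|---|
| $T$ | hours $1,\dots,\lvert T\rvert$, in chronological order |
| $J$ | finite set of adjustment patterns |
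| $w_{jt}\in\{0,1\}$ | indicates whether pattern $j$ covers hour $t$; $\mathbf w_t=(w_{jt})_{j\in J}$ |
| $\chi_t\in\mathbb Z$ | staff scheduled for hour $t$ in the first stage |
| $d_t\in\mathbb R$ | demand in hour $t$ |
| $f_t$ | $1/(1-d_t+\lfloor d_t\rfloor)$, so that $f_t\ge1$ |
| **Decision variables** | |
| $y_j^+,\ y_j^-$ | shifts of pattern $j$ that are added and canceled |
| $u_t$ | overstaffing in hour $t$ |

As in the original model, each pattern covers a single block of consecutive hours. The second-stage feasible set is

$$
\mathcal P(\boldsymbol\chi)=\left\{(\mathbf y^+,\mathbf y^-,\mathbf u)\in\mathbb Z_+^{|J|}\times\mathbb Z_+^{|J|}\times\mathbb R_+^{|T|}\ \middle|\ \mathbf w_t^T(\mathbf y^+-\mathbf y^-)-u_t\le d_t-\chi_t\ \ \forall t\in T\right\}.
$$

Let $\mathcal R(\boldsymbol\chi)$ be the set of real solutions of

$$\mathbf w_t^T(\mathbf y^+-\mathbf y^-)-u_t\le d_t-\chi_t\qquad\forall t\in T,\tag{1a}$$

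$$\mathbf w_t^T(\mathbf y^+-\mathbf y^-)-f_tu_t\le\lfloor d_t\rfloor-\chi_t\qquad\forall t\in T,\tag{1b}$$

$$\mathbf y^+,\mathbf y^-,\mathbf u\ge0,\tag{1c}$$

where (1b) are the MIR inequalities.

We write $\mathbf y=(\mathbf y^+,\mathbf y^-)$ as a single vector with components $y_i$. Let $B_i$ be the block of hours of the pattern to which component $i$ belongs. Set $\sigma_i=1$ for an addition and $\sigma_i=-1$ for a cancellation. The staffing level in hour $t$ after adjustment is

$$
\eta_t(\mathbf y)=\chi_t+\mathbf w_t^T(\mathbf y^+-\mathbf y^-)=\chi_t+\sum_{i:\,t\in B_i}\sigma_iy_i .
$$

### 3.2. Properties of the second-stage set

Solving the constraints for $u_t$ shows that $(\mathbf y,\mathbf u)\in\mathcal R(\boldsymbol\chi)$ if and only if $\mathbf y\ge0$ and $u_t\ge g_t(\eta_t(\mathbf y))$ for all $t\in T$, where

$$
g_t(s)=\max\left\{0,\ \frac{s-\lfloor d_t\rfloor}{f_t},\ s-d_t\right\}.\tag{2}
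$$

PROPOSITION 1. *Each $g_t$ is affine between consecutive integers. If $\boldsymbol\chi$ is integer, then $\mathcal P(\boldsymbol\chi)$ consists of the points of $\mathcal R(\boldsymbol\chi)$ with $\mathbf y$ integer.*

*Proof.* Let $k=\lfloor d_t\rfloor$. The three lines in (2) have slopes $0<1/f_t\le1$. The middle line meets the first at $s=k$ and the third at $s=k+1$. Thus $g_t$ follows the first line for $s\le k$, the second on $[k,k+1]$, and the third for $s\ge k+1$. This proves the first claim and shows that $g_t(s)=\max\{0,s-d_t\}$ at every integer $s$. If $\mathbf y$ is integer, so is $\eta_t(\mathbf y)$, and hence (1b) follows from (1a) and (1c). $\square$

Call the numbers $y_i$ and $\eta_t(\mathbf y)$ the *values* of $\mathbf y$. The next proposition is the counting step.

PROPOSITION 2. *Suppose that $\boldsymbol\chi$ is integer and each pattern covers consecutive hours. If $\mathbf y$ is not integer, there is a vector $\mathbf h\ne0$ such that every integer value of $\mathbf y$ stays constant along the line $\mathbf y+\lambda\mathbf h$, $\lambda\in\mathbb R$.*

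*Proof.* Let $F=\{i\mid y_i\notin\mathbb Z\}\neq\emptyset$, and let $t_1<\dots<t_m$ be the hours, possibly none, at which $\eta_t(\mathbf y)$ is an integer. Consider the sequence

$$
F_0,\ F_1,\ \dots,\ F_m,\ F_{m+1},\qquad\text{where } F_r=\{i\in F\mid t_r\in B_i\}\ \text{ for } 1\le r\le m\ \text{ and }\ F_0=F_{m+1}=\emptyset .
$$

Every sum $\sum_{i\in F_r}\sigma_iy_i$ is an integer, since it is empty or differs from $\eta_{t_r}(\mathbf y)$ by integer terms. Two successive sets therefore cannot differ in exactly one element $i$, because their sums would differ by $\pm y_i\notin\mathbb Z$. So each change of set involves at least two entries or exits.

Since $B_i$ consists of consecutive hours, each $i\in F$ enters at most once and exits at most once. Hence the set changes at most $|F|$ times. The sequence starts at $\emptyset$, and its last change, if there is one, leads back to $\emptyset$. It thus contains at most $|F|-1$ distinct nonempty sets.

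Consequently, the system

$$
\sum_{i\in F_r}\sigma_ih_i=0,\qquad r=1,\dots,m,
$$

has fewer distinct nontrivial equations than its $|F|$ unknowns. Take a nonzero solution, and set $h_i=0$ for $i\notin F$. $\square$

THEOREM 1 (Kim and Mehrotra 2015). *Suppose that $\boldsymbol\chi\in\mathbb Z^{|T|}$, $\mathbf d\in\mathbb R^{|T|}$, and each pattern covers consecutive hours. Then $\operatorname{conv}(\mathcal P(\boldsymbol\chi))$ is described by inequalities (1a)–(1c).*

*Proof.* The set $\mathcal R(\boldsymbol\chi)$ is convex and, by Proposition 1, contains $\mathcal P(\boldsymbol\chi)$. It remains to show that every $(\mathbf y,\mathbf u)\in\mathcal R(\boldsymbol\chi)$ lies in $\operatorname{conv}(\mathcal P(\boldsymbol\chi))$. We use induction on the number of fractional values of $\mathbf y$. If $\mathbf y$ is integer, the point is in $\mathcal P(\boldsymbol\chi)$ by Proposition 1.

Otherwise, take $\mathbf h$ from Proposition 2. Let $[\alpha,\beta]$ be the interval of all $\lambda$ for which each value of $\mathbf y+\lambda\mathbf h$ lies between the floor and the ceiling of the corresponding value of $\mathbf y$. This interval is bounded because $\mathbf h\ne0$, and $\alpha<0<\beta$ because only fractional values move. At each endpoint, some fractional value has reached an integer, and the integer values are unchanged.

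Now move $\mathbf u$ so as to preserve the slacks:

$$
u_t(\lambda)=u_t-g_t(\eta_t(\mathbf y))+g_t(\eta_t(\mathbf y+\lambda\mathbf h)),\qquad t\in T.
$$

For $\lambda\in[\alpha,\beta]$ we have $\mathbf y+\lambda\mathbf h\ge\lfloor\mathbf y\rfloor\ge0$ and $u_t(\lambda)\ge g_t(\eta_t(\mathbf y+\lambda\mathbf h))$. By Proposition 1, $u_t(\lambda)$ is affine on this interval. The points $(\mathbf y+\lambda\mathbf h,\mathbf u(\lambda))$ therefore form a line segment in $\mathcal R(\boldsymbol\chi)$ through $(\mathbf y,\mathbf u)$. Both of its endpoints lie in $\operatorname{conv}(\mathcal P(\boldsymbol\chi))$ by induction, and hence so does $(\mathbf y,\mathbf u)$. $\square$

A linear function has the same infimum over a set as over its convex hull. This gives the form of the theorem used in computation.

COROLLARY 1. *Under the assumptions of Theorem 1, every linear objective has the same infimum over $\mathcal P(\boldsymbol\chi)$ as over the polyhedron (1a)–(1c).*

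## 4. Concluding Remarks

The proof uses the consecutive-hours assumption only once, to say that a shift enters and exits at most once. Some assumption of this kind is necessary. Take three hours, the patterns $\{1,2\}$, $\{2,3\}$, $\{1,3\}$, and $d_t=1$, $\chi_t=0$. The point with $\mathbf y^+=(\tfrac12,\tfrac12,\tfrac12)$, $\mathbf y^-=0$, $\mathbf u=0$ satisfies (1a)–(1c). A convex combination giving this point could use only points with $\mathbf y^-=0$ and $\mathbf u=0$. All such points of $\mathcal P(\boldsymbol\chi)$ satisfy $\sum_jy_j^+\le1$, so no such combination exists.

The argument of Kim and Mehrotra uses consecutive hours only through the total unimodularity of $\mathbf W=(w_{jt})$. Our proof also extends to every totally unimodular $\mathbf W$, with Cramer's rule in place of the count. Let $\mathbf M$ be the submatrix of $[\,\mathbf W^T\ \ {-\mathbf W^T}\,]$ whose rows are the hours with integer staffing and whose columns are the fractional components $F$. Then $\mathbf M\mathbf y_F$ is integer. If $\mathbf M$ had independent columns, it would contain an $|F|\times|F|$ submatrix of determinant $\pm1$, and $\mathbf y_F$ would be integer. So $\mathbf M$ has a nonzero null vector, which is the conclusion of Proposition 2. The rest of the proof is unchanged.
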